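\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\newcommand{\one}{\mathbf{1}}

\title{Limits on the Choice of Norm in Generalized Nonlinear Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Nonlinear Acceleration combines $N$ iterates so as to minimize the residual in a norm given by a weight matrix $W$. Several quasi-Newton methods do this for a weight that depends on the unknown iteration matrix $G$. We determine how far this can be pushed, for affine iterations with $0\preceq G\preceq(1-\kappa)I$, in exact arithmetic and unrestricted dimension. Let $W=w(I-G)$, where $w$ is any function bounded between two positive constants, and allow $\ell$ extra evaluations before the $N$ iterates are combined. We prove that the best factor within which a deterministic rule can match the optimal combination lies between $\cosh(c_0E)$ and $\cosh(E/2)$. Here $E$ is the logarithmic distance from $\lambda w(\lambda)$ to the polynomials of degree at most $2\ell+1$ on $[\kappa,1]$, and $c_0>0$ is independent of $w$, $\kappa$, $N$ and $\ell$. Randomized rules obey the same lower bound with $2\ell$ in place of $\ell$. For $\ell=0$ we prove the lower bound $e^{E/4}/10$, whose exponent is sharp. Thus, without extra evaluations, such a norm can be minimized up to a constant only if it is equivalent to one that Anderson acceleration or a symmetric rank-$k$ update already minimizes.
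\end{abstract}

\section{Introduction}

Suppose that an iteration for the fixed-point problem
\[
  x^*=g(x^*),\qquad g(x)=G(x-x^*)+x^*,
\]
has produced points $Y=[y_0,\dots,y_{N-1}]$ and residuals $R=[r_1,\dots,r_N]$, where $r_i=g(y_{i-1})-y_{i-1}$. Nonlinear acceleration looks for the affine combination of these points with the smallest residual,
\begin{equation}\label{eq:gw}
  \gamma_W=\argmin_{\gamma:\ \one^T\gamma=1}\|R\gamma\|_W,\qquad \|r\|_W^2=r^TWr .
\end{equation}
Anderson acceleration \cite{anderson} takes $W=I$. The Generalized Nonlinear Acceleration (GNA) algorithm of Scieur \cite{scieur} leaves $W\succ0$ to the user. It recovers the type-I method of Fang and Saad \cite{fang} and the multi-secant Broyden, DFP, BFGS and symmetric rank-$k$ (SR-$k$) updates.

Several of these methods correspond, up to sign, to $W=(I-G)^{-1}$. This matrix is unknown, and applying it is as hard as finding $x^*$. Nevertheless $\gamma_W$ can be computed from $Y$ and $R$ alone \cite[Proposition 2.1]{scieur}. Many other norms are implicit in the same way. For instance, $W=(I-G)^{-2}$ measures the distance to $x^*$, and a spectral filter emphasizes the modes that matter in an application. Weights that share their eigenvectors with $G$ also appear in the analysis of Anderson acceleration in Sobolev norms \cite{yang}.

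Polynomial weights are known to be tractable with a few extra products \cite{ashby,lanczosor}. Recent work bounds the gap between the Lanczos method and the best Krylov approximation \cite{amsel,schweitzer,chenpersson}. These are guarantees for particular algorithms. They leave open whether a different rule, with access to $g$, could nearly solve \eqref{eq:gw} for a weight that is far from every polynomial one.

\textbf{Contributions.} We show that no rule can. For every weight $W=w(I-G)$ with $w$ bounded between positive constants, the best worst-case accuracy of a deterministic rule is governed by one scalar approximation problem (Theorem~\ref{thm:main}). The upper and lower bounds involve exactly the same polynomial degree, and their constants are absolute. A lower bound with twice the number of extra calls covers randomized rules. Without extra calls we obtain the sharp exponent (Theorem~\ref{thm:zero}). As a complement, we compute the exact worst-case rate for weights of given condition number that need not commute with $G$ (Proposition~\ref{prop:noncomm}).

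\textbf{Paper Organization.} Section~\ref{sec:upper} gives the upper bound and Section~\ref{sec:lower} the lower bound. Sections~\ref{sec:qn} and~\ref{sec:previous} relate them to existing methods and results. The longer proofs are in Appendix~\ref{app:proofs}, and the classical facts that they use are stated in Appendix~\ref{app:facts}.

\subsection{Notations and Assumptions}

We write $A=I-G$, $b=r_1$ and $n=N-1\ge1$. The following assumptions hold throughout.
\begin{itemize}
\item The matrix $A$ is symmetric with spectrum in $[\kappa,1]$, where $0<\kappa<1$. Its dimension is arbitrary and arithmetic is exact.
\item The points satisfy $y_i=\sum_{j=1}^i\alpha^{(i)}_jg(y_{j-1})$, with known coefficients that sum to one and $\alpha_i^{(i)}\ne0$. The matrix $R$ has full column rank.
\item Except in Section~\ref{sec:noncomm}, $W=w(A)$ for a function $w$ on $[\kappa,1]$ with $0<\inf w\le\sup w<\infty$. We call $w$ a \emph{weight}. It need not be continuous.
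\end{itemize}

\paragraph{Polynomial Notation.} We have $r_{i+1}=p_i(A)b$ for known polynomials with $\deg p_i=i$ and $p_i(0)=1$. Hence $(Y,R)$ carries the same information as $y_0,b,Ab,\dots,A^nb$. The vectors $R\gamma$ with $\one^T\gamma=1$ are the vectors $p(A)b$ with
\[
  p\in\Pi_n=\{p:\ \deg p\le n,\ p(0)=1\}.
\]
If $\mu$ is the spectral measure of $A$ at $b$, then $\|p(A)b\|_W^2=\int p^2w\,d\mu$. We denote this quantity by $\|p\|_\mu^2$.

\subsection{Rules and Their Ratio}

A \emph{rule with $\ell$ extra calls} knows $\kappa$, $w$, $Y$ and $R$. It evaluates $g$ at up to $\ell$ further points, chosen adaptively and without restriction, and returns $\gamma\in\mathbb R^N$ with $\one^T\gamma=1$. Each call amounts to one product with $A$. The rule has \emph{ratio} at most $\rho$ if
\[
  \|R\gamma\|_W\le\rho\,\|R\gamma_W\|_W\qquad\text{on every instance.}
\]
For a (measurable) randomized rule we ask that $\mathbb E\|R\gamma\|_W^2\le\rho^2\|R\gamma_W\|_W^2$. Let $\rho_\ell(w)$ and $\rho^{\rm rand}_\ell(w)$ be the infima of these ratios, for given $N$ and $\kappa$.

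Our subject is therefore the coefficient step \eqref{eq:gw} of GNA. The lower bounds do not restrict what can be gained afterwards by leaving the affine hull of $Y$.

\section{Acceleration with an Implicit Weight}\label{sec:upper}

The natural strategy replaces $w$ with a weight for which \eqref{eq:gw} can be solved. Define
\begin{equation}\label{eq:E}
  E_\ell(w)=\min\big\{E\ge0:\ q(\lambda)\le\lambda w(\lambda)\le e^Eq(\lambda)\text{ on $[\kappa,1]$ for some polynomial $q$ with }\deg q\le2\ell+1\big\}.
\end{equation}
The minimum exists by compactness.

\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: GNA coefficients for a polynomial surrogate}

\textbf{1.} Take an optimal $q$ in \eqref{eq:E} and write $q(\lambda)=q(0)+\lambda h(\lambda)$.

\textbf{2.} Use $\ell$ calls to obtain $A^{n+1}b,\dots,A^{n+\ell}b$. Form $AR,\dots,A^\ell R$, and from them $R^Th(A)R$.

\textbf{3.} Minimize $\gamma^TR^Th(A)R\gamma-q(0)\,(Y\gamma-y_0)^T(b+R\gamma)$ subject to $\one^T\gamma=1$.
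\end{minipage}}

\begin{proposition}\label{prop:upper}
Algorithm 1 has ratio at most $\cosh(E_\ell(w)/2)$.
\end{proposition}
\begin{proof}
Since $R\gamma=b-A(Y\gamma-y_0)$, the objective differs by a constant from $\|R\gamma\|^2_{\tilde W}$, where $\tilde W=q(A)A^{-1}$. We have $\tilde W\preceq W\preceq e^{E_\ell(w)}\tilde W$, so the Kantorovich inequality (Appendix~\ref{app:facts}) applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimal Ratio for an Arbitrary Weight}

Algorithm 1 chooses its surrogate before seeing any data. Our main result bounds what any other rule can gain.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for every $\kappa\in(0,1)$, every weight $w$, every $N\ge2$ and every $\ell\ge0$,
\[
  \cosh\big(c_0E_\ell(w)\big)\ \le\ \rho_\ell(w)\ \le\ \cosh\big(\tfrac12E_\ell(w)\big),
  \qquad\qquad \rho^{\rm rand}_\ell(w)\ \ge\ \cosh\big(c_0E_{2\ell}(w)\big).
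\]
\end{theorem}

When $E_\ell\le1$, the theorem gives $\rho_\ell-1=\Theta(E_\ell^2)$. When $E_\ell\ge1$, it gives $\log\rho_\ell=\Theta(E_\ell)$. In particular, take any family of weights, with $\kappa$, $N$ and $\ell$ varying freely along it. Then $\rho_\ell$ stays bounded if and only if $E_\ell$ does.

The proof occupies Appendices~\ref{app:reduction}--\ref{app:main}, and it turns a good rule into a good polynomial. A rule cannot distinguish spectral measures that share enough moments. After a change of variable, duality then produces polynomials of degree $2\ell+2$ that follow the weight locally. Patching them together is easy, but it raises the degree further. The main work is to come back to degree $2\ell+1$ with no loss in $\ell$ or $\kappa$. For this we represent nonnegative polynomials by sums of simple fractions, and use Boole's identity, which does not depend on the number of poles.

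One consequence is that the benefit of extra calls is dictated by the smoothness of $w$.

\begin{corollary}\label{cor:smooth}
Fix $\kappa$, $N$ and a weight $w$. Then $\rho_\ell(w)\to1$ as $\ell\to\infty$ if and only if $w$ is continuous. Moreover,
\[
  \limsup_{\ell\to\infty}\,(\rho_\ell(w)-1)^{1/\ell}=\varrho^{-4},
\]
where $\varrho\in[1,\infty]$ is the parameter of the largest Bernstein ellipse of $[\kappa,1]$ inside which $\lambda w(\lambda)$ extends analytically.
\end{corollary}
\begin{proof}
Let $f=\lambda w$, and let $e_\ell$ be its uniform distance to the polynomials of degree at most $2\ell+1$. Then $e_\ell\le E_\ell\sup f$. Conversely, $E_\ell\le3e_\ell/\inf f$ whenever $e_\ell\le\frac12\inf f$. Combine Theorem~\ref{thm:main} with the theorems of Weierstrass and Bernstein.
\end{proof}

\subsection{Tightness}

The two sides of Theorem~\ref{thm:main} cannot have the same constant, because $E_\ell$ does not determine $\rho_\ell$ exactly.

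\begin{proposition}\label{prop:spikes}
Let $E>0$. For $j=1,2$, let $w_j$ be equal to $e^E$ at $j$ points of $(\kappa,1)$ and to $1$ elsewhere. For all $N\ge2$ and $\ell\ge0$ we have $E_\ell(w_1)=E_\ell(w_2)=E$, whereas
\[
  \rho_\ell(w_1)\le\cosh(E/4),\qquad \rho_\ell(w_2)=\cosh(E/2).
\]
\end{proposition}

See Appendix~\ref{app:spikes} for the proof. So the constant $1/2$ is optimal, and $c_0\le1/4$. Our proof gives a much smaller $c_0$, which we have not tried to optimize. We do not know its best value.

\section{Connections with Anderson Acceleration and Quasi-Newton Methods}\label{sec:qn}

\subsection{Rules without Extra Calls}

With scalar initialization, the standard Anderson and quasi-Newton methods of \cite{scieur} use the following weights, up to scaling.
\begin{center}
\begin{tabular}{ll}
$W=I$ & Anderson, Broyden Type-II, DFP\\
$W=A^{-1}$ & type-I Anderson, Broyden Type-I, BFGS\\
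$W=A^{-1}+\beta I$ & SR-$k$
\end{tabular}
\end{center}
Their positive definite multiples are exactly the weights with $E_0=0$. Hence $e^{E_0(w)}$ is the smallest equivalence constant between $w$ and a weight from this table. Here we can give the sharp exponent.

\begin{theorem}\label{thm:zero}
For every $\kappa\in(0,1)$, every weight $w$ and every $N\ge2$,
\[
  \rho_0(w)\ \ge\ \rho_0^{\rm rand}(w)\ \ge\ \tfrac1{10}\,e^{E_0(w)/4}.
\]
\end{theorem}

Appendix~\ref{app:zero} contains the proof. By Proposition~\ref{prop:spikes}, the exponent $1/4$ cannot be increased. The table is therefore complete in a robust sense: if any formula in $Y$ and $R$ solves \eqref{eq:gw} within a factor $\rho$ on every instance, then $w$ is within a factor $(10\rho)^4$ of one of its entries.

\subsection{Weights That Do Not Commute with \texorpdfstring{$G$}{G}}\label{sec:noncomm}

One can avoid these lower bounds by supplying $W$ as an explicit matrix, but the rate of convergence then changes. Theorem 4.1 of \cite{scieur} states a Chebyshev rate for every $W\succ0$. Its proof uses $\|p(G)r\|_W\le\|p(G)\|_2\|r\|_W$, which holds when $W$ commutes with $G$ and can fail otherwise. The exact rate follows from Wielandt's inequality \cite{horn} and Greenbaum's worst-case example \cite{greenbaum}.

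\begin{proposition}\label{prop:noncomm}
Let $\xi=(1-\sqrt\kappa)/(1+\sqrt\kappa)$, $\chi\ge1$ and $t=\min(1,\sqrt\chi\,\xi^{N-1})$. Over all instances and all $W\succ0$ of condition number at most $\chi$,
\[
  \max\frac{\|R\gamma_W\|_W}{\|r_1\|_W}=\frac{2t}{1+t^2}.
\]
\end{proposition}

We prove this in Appendix~\ref{app:noncomm}. For $N=2$, a condition number $\xi^{-2}\approx1+4\sqrt\kappa$ already allows $\gamma_W=(1,0)^T$. Online GNA with a fixed scalar preconditioner then repeats its previous point.

\section{Comparison with Previous Work}\label{sec:previous}

The computability of a conjugate gradient method in a given inner product is discussed by Ashby, Manteuffel and Saylor \cite{ashby}. The Lanczos-OR method \cite{lanczosor} uses a few extra products to be exactly optimal in a polynomially weighted norm. Proposition~\ref{prop:upper} only combines these ideas with \cite[Proposition 2.1]{scieur}. Our contribution is its converse.

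Amsel et al.\ \cite{amsel}, Schweitzer \cite{schweitzer}, and Chen and Persson \cite{chenpersson} study the same kind of ratio for the Lanczos approximation of matrix functions. Theorem~\ref{thm:main} treats linear systems only, but it covers all rules and all weights.

Lower bounds on the number of products needed to solve a linear system \cite{nemirovsky,derezinski} concern the reduction of the residual, and the Chebyshev iteration matches them up to constants. They do not compare an algorithm with the best combination on the same instance. We borrow two techniques from that literature: the resisting oracle \cite{nemirovsky} and the simulation of adaptive queries by a block Krylov method \cite{chewi}. The duality between moment matching and polynomial approximation is standard in statistical lower bounds \cite{lepski}. There the target is a linear functional of the measure. Here it is a minimizer, which does not change when the weighted measure is rescaled, so duality alone does not yield \eqref{eq:E}.

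Finally, Matalon and Spillane \cite{matalon} show that the convergence curves of GMRES and weighted GMRES can be prescribed independently. Proposition~\ref{prop:noncomm} quantifies the effect of the weight when $A$ is symmetric and both condition numbers are bounded.

\begin{thebibliography}{99}
\bibitem{amsel} N. Amsel, T. Chen, A. Greenbaum, C. Musco and C. Musco. Nearly optimal approximation of matrix functions by the Lanczos method. \emph{NeurIPS}, 2024. arXiv:2303.03358.
\bibitem{anderson} D. G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12, 1965.
\bibitem{ashby} S. F. Ashby, T. A. Manteuffel and P. E. Saylor. A taxonomy for conjugate gradient methods. \emph{SIAM J. Numer. Anal.}, 27, 1990.
\bibitem{borwein} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{lanczosor} T. Chen, A. Greenbaum, C. Musco and C. Musco. Low-memory Krylov subspace methods for optimal rational matrix function approximation. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.
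\bibitem{chenpersson} T. Chen and D. Persson. Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160, 2026.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{fang} H. Fang and Y. Saad. Two classes of multisecant methods for nonlinear acceleration. \emph{Numer. Linear Algebra Appl.}, 16, 2009.
\bibitem{greenbaum} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33, 1979.
\bibitem{horn} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.
\bibitem{lepski} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
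\bibitem{loomis} L. H. Loomis. A note on the Hilbert transform. \emph{Bull. Amer. Math. Soc.}, 52, 1946.
\bibitem{matalon} P. Matalon and N. Spillane. Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES. arXiv:2506.17193, 2025.
\bibitem{nemirovsky} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{schweitzer} M. Schweitzer. Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. arXiv:2503.04427, 2025.
\bibitem{scieur} D. Scieur. Generalized framework for nonlinear acceleration. arXiv:1903.08764, 2019.
\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{trefethen} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
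\bibitem{yang} Y. Yang, A. Townsend and D. Appel\"o. Anderson acceleration based on the $\mathcal H^{-s}$ Sobolev norm for contractive and noncontractive fixed-point operators. arXiv:2002.03694, 2020.
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

All measures are nonnegative and finitely supported, and $\nu(f)=\int f\,d\nu$. Two measures \emph{match to order $j$} if their moments of orders $0,\dots,j$ agree.

\subsection{Reduction to Pairs of Measures}\label{app:reduction}

\begin{lemma}\label{lem:pair}
Suppose that ratio $\rho$ is achieved by a deterministic rule with $\ell$ extra calls, or by a randomized rule with $\ell'\le\ell/2$ extra calls. Let $\mu_1,\mu_2$ be measures on $[\kappa,1]$, with at least two atoms each, that match to order $2\ell+2$. Then some $p\in\Pi_1$ satisfies $\|p\|_{\mu_j}\le\rho\min_{\Pi_1}\|\cdot\|_{\mu_j}$ for $j=1,2$.
\end{lemma}

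\begin{proof}
We first prove the following claim. If $\mu_1,\mu_2$ have at least $N$ atoms and match to order $2n+2\ell$, then some $p\in\Pi_n$ satisfies $\|p\|_{\mu_j}\le\rho\min_{\Pi_n}\|\cdot\|_{\mu_j}$ for $j=1,2$. We take $y_0=0$.

\emph{Deterministic rules.} We may assume $\mu_1\neq\mu_2$. Then each measure has more than $n+\ell$ atoms. Otherwise, integrating the square of its node polynomial would force the other measure onto the same nodes, and hence to the same masses. So the two Jacobi matrices have the same first $n+\ell$ columns.

In a large enough dimension, an adversary maintains orthonormal Lanczos vectors $q_0,\dots,q_i$ and a subspace $Z$ orthogonal to them. Initially $i=n$ and $Z=\{0\}$, and $b$ is the multiple of $q_0$ whose squared norm is the common mass. Given a query, the adversary adds to $Z$ the component of the query orthogonal to $Z+\spn(q_0,\dots,q_i)$. It picks a unit vector $q_{i+1}$ orthogonal to the enlarged space. It answers using $A=I$ on $Z$ and the common Jacobi columns on $q_0,\dots,q_i$.

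After $\ell$ queries, the vectors $q_i$ can be completed in $Z^\perp$ so that $A$ acts on their span as either Jacobi matrix, and as the identity on the complement. The rule returns the same polynomial on both instances, which proves the claim.

\emph{Randomized rules.} Let $A_0$ have each point $\lambda$ of the union of the supports as an eigenvalue of multiplicity $M$, and let $e_\lambda$ be a corresponding unit eigenvector. Put $b_j=\sum_\lambda\mu_j(\{\lambda\})^{1/2}e_\lambda$. Run the rule on $(OA_0O^T,Ob_j)$, where $O$ is Haar orthogonal.

We sample $O$ gradually, starting with a uniformly random isometry on $S_0=\spn(b_j,\dots,A_0^nb_j)$. Before query $i$, it is known on a subspace $S_{i-1}$ and is conditionally uniform among the extensions. Let $e\perp OS_{i-1}$ be a unit vector such that the query lies in $OS_{i-1}+\spn(e)$. Then $O^Te$ is uniform on the unit sphere of $S_{i-1}^\perp$. We generate it as the normalized projection of a fresh standard Gaussian vector $z_i$. Put $S'=S_{i-1}+\spn(z_i)$ and $S_i=S'+A_0S'$, and extend $O$ uniformly to $S_i$. This determines the answer.

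These operations can be performed on formal combinations of the vectors
\[
  A_0^tb_j\quad(t\le n+\ell'),\qquad A_0^tz_i\quad(i\le\ell',\ t\le\ell'),
\]
using only their Gram matrix, since $A_0$ just raises exponents. So the output is obtained from this Gram matrix by a random procedure that does not depend on $j$.

The Gram matrix has three kinds of entries.
\begin{itemize}
\item The entries $b_j^TA_0^tb_j$ are common moments.
\item The entries $z_i^TA_0^tb_j$ have $t\le n+2\ell'$ and depend only on the vectors $\zeta_\lambda=(z_i^Te_\lambda)_i$. They are centered and jointly Gaussian. Their covariances are zero or moments of order at most $2n+4\ell'$, so their joint law does not depend on $j$.
\item The entries $z_i^TA_0^tz_{i'}$ equal $\sum_\lambda\lambda^t(\Sigma_\lambda+\zeta_\lambda\zeta_\lambda^T)_{ii'}$. The $\Sigma_\lambda$ are independent Wishart matrices with $M-1$ degrees of freedom, independent of the $\zeta_\lambda$.
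\end{itemize}
The ratio of the Wishart densities at $\Sigma+\zeta\zeta^T$ and at $\Sigma$ is $(1+\zeta^T\Sigma^{-1}\zeta)^{(M-\ell'-2)/2}e^{-\|\zeta\|^2/2}$. It tends to $1$ in probability as $M\to\infty$, because $\Sigma/M\to I$. Deleting the terms $\zeta_\lambda\zeta_\lambda^T$ therefore changes the joint law by $o(1)$ in total variation, and the resulting law does not depend on $j$.

Hence the two laws of the output have a common part of mass $1-o(1)$. By Jensen's inequality, the mean of this normalized common part is an element of $\Pi_n$ with ratio at most $\rho+o(1)$ for both measures. As $\|\cdot\|_{\mu_j}$ is a norm on polynomials of degree at most $n$, a subsequence converges, and the claim follows.

\emph{From degree $n$ to degree one.} Let $\mu_1,\mu_2$ be as in the lemma and $n\ge2$. Choose distinct $x_1,\dots,x_{n-1}\in(\kappa,1)$ outside their supports. For small $\eta\ge0$ put $\pi_\eta(\lambda)=\prod_i(1-\lambda/(x_i+\eta))$. For $\eta>0$, let $L_z$ be the Lagrange basis for the $2n-2$ nodes $z\in\{x_i,x_i+\eta\}$, and define
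\[
  \mu_j^\eta=\frac{\mu_j}{\pi_0\pi_\eta}+\sum_z\Big(\eta^{-3/2}-\mu_j\Big(\frac{L_z}{\pi_0\pi_\eta}\Big)\Big)\delta_z .
\]
Since $L_z=O(1/\eta)$, this is a positive measure for small $\eta$. A polynomial $f$ of degree at most $2n+2\ell$ can be written $\pi_0\pi_\eta h+\sum_zf(z)L_z$ with $\deg h\le2\ell+2$. Then $\mu_j^\eta(f)=\mu_j(h)+\eta^{-3/2}\sum_zf(z)$, which does not depend on $j$. The claim gives a polynomial $p^\eta\in\Pi_n$ for this pair.

For each $p\in\Pi_1$ we have $\|\pi_0p\|_{\mu_j^\eta}\to\|p\|_{\mu_j}$ as $\eta\to0$, since the new atoms contribute $O(\eta^{1/2})$ to the square. Hence $\limsup\|p^\eta\|_{\mu_j^\eta}\le\rho\min_{\Pi_1}\|\cdot\|_{\mu_j}$. It follows that $p^\eta(x_i)\to0$ and that $p^\eta$ is bounded at the atoms of $\mu_1$. These are at least $n+1$ points, so a subsequence converges to $\pi_0p$ for some $p\in\Pi_1$. This $p$ proves the lemma.
\end{proof}

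\paragraph{Change of variable.} Put $m=\ell+1$, $u=1/\lambda$ and $v(u)=u^{2\ell}w(1/u)$. Let $\nu$ be the image of $\lambda^{2m}\mu$ under $\lambda\mapsto u$. This correspondence preserves matching to order $2m$ in both directions, and
\[
  \|1-a\lambda\|_\mu^2=\nu\big((u-a)^2v\big),\qquad \frac{\lambda w(\lambda)}{q(\lambda)}=\frac{v(u)}{u^{2m-1}q(1/u)} .
\]
So $E_\ell(w)$ is the least $E$ for which a polynomial of degree at most $2m-1$ lies between $v$ and $e^Ev$. Ratios, matching and $E_\ell$ are unchanged by affine changes of $u$, so from now on $u\in[0,1]$.

Let $\bar u(\nu)$ and $s(\nu)$ be the mean and standard deviation of the probability measure proportional to $v\nu$. The squared ratio of $a$ on $\nu$ is $1+(a-\bar u)^2/s^2$. Write $\rho=\cosh\theta$ and $\varepsilon=\sinh\theta$. Under the hypothesis of Lemma~\ref{lem:pair} we obtain
\begin{equation}\label{eq:key}
  |\bar u(\nu_1)-\bar u(\nu_2)|\le\varepsilon\big(s(\nu_1)+s(\nu_2)\big)
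  \qquad\text{whenever $\nu_1,\nu_2\ne0$ match to order $2m$.}
\end{equation}
If one of the measures has a single atom, then $\nu_1=\nu_2$ and \eqref{eq:key} is trivial.

\subsection{Duality}

Given distinct points with monic node polynomial $\Omega$, put mass $1/|\Omega'(x)|$ at each point $x$. Assign the points alternately to two measures $\sigma^+$ and $\sigma^-$, starting with either one. We call this an \emph{alternating pair}. Up to sign, $\sigma^+-\sigma^-$ is a divided difference, so an alternating pair on $j+2$ points matches to order $j$.

\begin{lemma}\label{lem:sandwich}
Let $f_1\le f_2$ be bounded functions on $[0,1]$. If no polynomial of degree at most $j$ lies between them, then $\sigma^+(f_1)>\sigma^-(f_2)$ for some alternating pair on $j+2$ points.
\end{lemma}
\begin{proof}
The sets $\{h:f_1(u)\le h(u)\le f_2(u)\}$ are closed and convex in a space of dimension $j+1$, and any $j+1$ of them have compact intersection. By compactness and Helly's theorem, some $j+2$ of them have empty intersection. On these points, the value vectors of polynomials form the hyperplane $\sigma^+(h)=\sigma^-(h)$. The box $\prod[f_1(u),f_2(u)]$ lies strictly on one side of it, which gives the inequality for one of the two labelings.
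\end{proof}

\begin{lemma}\label{lem:separate}
Let $\phi,\psi$ be bounded on $[0,1]$, with $\phi$ positive somewhere and $\psi$ negative somewhere. Suppose that no pair matching to order $2m$ satisfies $\nu_1(\phi v)>0>\nu_2(\psi v)$. Then there are $t>0$ and a polynomial $h$ of degree at most $2m$ with $\phi v\le h\le t\psi v$ on $[0,1]$.
\end{lemma}
\begin{proof}
The points $(\nu_1(\phi v),-\nu_2(\psi v))$ form a convex cone that misses the open positive quadrant. So there are $t_1,t_2\ge0$, not both zero, with $t_1\nu_1(\phi v)\le t_2\nu_2(\psi v)$ for all matching pairs. Taking $\nu_1=\nu_2=\delta_u$ gives $t_1\phi\le t_2\psi$, which forces $t_1,t_2>0$. Apply Lemma~\ref{lem:sandwich} to $\phi v$ and $t\psi v$, with $t=t_2/t_1$.
\end{proof}

\subsection{A Representation of Nonnegative Polynomials}

Fix an alternating pair $\sigma^\pm$ on $2m+1$ points of $[0,1]$. Write $\Omega=UV$, where $U$ and $V$ are monic of degrees $m+1$ and $m$ and have interlacing zeros. By interlacing,
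\begin{equation}\label{eq:partial}
  \frac VU=\sum_{U(x)=0}\frac{\alpha_x}{u-x},\qquad
  \frac UV=u-u_0-\sum_{V(y)=0}\frac{\beta_y}{u-y},
\end{equation}
with $\alpha_x,\beta_y>0$, $\sum\alpha_x=1$ and $u_0=\sum x\alpha_x\in[0,1]$. The zeros of $V$ lie in $(0,1)$, and $U/V$ is nonpositive at $0$ and nonnegative at $1$. Therefore
\begin{equation}\label{eq:beta}
  \sum_y\beta_y/y\le1,\qquad\sum_y\beta_y/(1-y)\le1 .
\end{equation}
The mass of the pair at $x$ is $1/(\alpha_xU'(x)^2)$, and its mass at $y$ is $1/(\beta_yV'(y)^2)$. For a polynomial $f$, set
\[
  F_f=\begin{cases} f/V^2&\text{if $\sigma^-$ is supported on the zeros of $V$,}\\
  u(1-u)f/U^2&\text{if $\sigma^-$ is supported on the zeros of $U$.}\end{cases}
\]
In both cases $F_f$ is bounded at infinity when $\deg f\le2m$.

A \emph{fraction} is a finite sum $c(u)=\sum_i\tau_i/(u-x_i)$ with real $\tau_i$ and distinct $x_i\in[0,1]$. Put $\|c\|=\sum|\tau_i|$. Boole's identity, applied separately to the positive and negative residues, gives
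\begin{equation}\label{eq:boole}
  \operatorname{Leb}\{u\in\mathbb R:\ |c(u)|>t\}\le4\|c\|/t .
\end{equation}

\begin{lemma}\label{lem:rep}
Let $k\ge1$, and let $f\ge0$ on $[0,1]$ have degree at most $2m+2k-1$. Then
\begin{equation}\label{eq:rep}
  F_f=u\,(a_1+c_1)^2+(1-u)(a_2+c_2)^2,
\end{equation}
where the $a_i$ are polynomials of degree at most $k-1$ and the $c_i$ are fractions with $\|c_i\|^2\le\sigma^-(f)$.
\end{lemma}
\begin{proof}
By the Markov--Luk\'acs theorem, $f=uf_1^2+(1-u)f_2^2$ with $\deg f_i\le m+k-1$.

In the first case, write $f_i/V=a_i+c_i$. By the Cauchy--Schwarz inequality and \eqref{eq:beta},
\[
  \|c_1\|^2=\Big(\sum_y\frac{|f_1(y)|}{|V'(y)|}\Big)^2\le\sigma^-(uf_1^2)\sum_y\frac{\beta_y}{y}\le\sigma^-(f),
\]
and likewise for $c_2$.

In the second case, $u(1-u)f=u\tilde f_1^2+(1-u)\tilde f_2^2$ with $\tilde f_1=(1-u)f_2$ and $\tilde f_2=uf_1$. Write $\tilde f_i/U=a_i+c_i$. Since $\tilde f_i^2\le f$ on $[0,1]$, we get $\|c_i\|^2\le\sigma^-(\tilde f_i^2)\sum_x\alpha_x\le\sigma^-(f)$.
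\end{proof}

For given $k$, fix one representation \eqref{eq:rep} for each $f$. Put $H_f=ua_1^2+(1-u)a_2^2$ and $B_f=\max_{[0,1]}H_f$. On $[0,1]$, away from the poles, the triangle inequality gives
\begin{equation}\label{eq:triangle}
  \big|\sqrt{F_f}-\sqrt{H_f}\big|\le\max(|c_1|,|c_2|).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $0\le f\le p$ on $[0,1]$ be polynomials of degree at most $2m+2k-1$, with $\sigma^-(p)=1$. Then $B_f\le3(\sqrt{B_p}+512k^2)^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:boole}, the four fractions attached to $f$ and $p$ are at most $256k^2$ in absolute value outside a set of measure at most $1/(16k^2)$. Outside that set, \eqref{eq:triangle} and $F_f\le F_p$ give $\sqrt{H_f}\le\sqrt{B_p}+512k^2$. Since $\deg H_f\le2k$, the Remez inequality extends the bound on $H_f$ to $[0,1]$ at the cost of a factor $((4k+1)/(4k-1))^{2k}<3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

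The upper bound is Proposition~\ref{prop:upper}. For both lower bounds it suffices, by Lemma~\ref{lem:pair}, to show that \eqref{eq:key} with $\theta>0$ implies $E_\ell(w)\le C\theta$. Here and below, $C$ and the constants in $O(\cdot)$ are absolute. By Lemma~\ref{lem:sandwich}, it is enough to prove
\begin{equation}\label{eq:goal}
  \sigma^+(v)\le e^{C\theta}\sigma^-(v)
\end{equation}
for every alternating pair on $2m+1$ points. Fix such a pair.

\paragraph{Part 1: a bound for small $\theta$.}
Assume that $\varepsilon$ is below a small absolute constant. Since $s(\nu)\le1/2$, the means in \eqref{eq:key} differ by at most $\varepsilon$. So for $x\in\{\frac13,\frac23\}$, Lemma~\ref{lem:separate} applies to $\phi=u-x-\varepsilon/2$ and $\psi=u-x+\varepsilon/2$. Evaluating $\phi\le t\psi$ at $0$ and $1$ gives $t=1+O(\varepsilon)$. We obtain polynomials $h_x=(u-x+O(\varepsilon))v$ of degree at most $2m$. Put
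\[
  p=3(h_{1/3}-h_{2/3})=(1+O(\varepsilon))\,v,\qquad \tilde p=(u-\tfrac13)p-h_{1/3}.
\]
Then $p>0$ and $|\tilde p|\le C_1\varepsilon p$ on $[0,1]$, with $C_1$ absolute. Rescale $v$ so that $\sigma^-(p)=1$. Let $L$ be the coefficient of $u^{2m}$ in $p$. It is the divided difference of $p$, so $\sigma^+(p)\le1+|L|$. It is also the coefficient of $u^{2m+1}$ in $\tilde p$.

We use Lemma~\ref{lem:rep} with $k=1$, so that the $a_i$ are constants and $B_f=\max(a_1^2,a_2^2)$. If $T_i$ denotes the sum of the residues of $c_i$, then
\[
  F_f(u)=(a_1^2-a_2^2)\,u+a_2^2+2a_1T_1-2a_2T_2+o(1)\qquad(u\to\infty).
\]
For $f=p$, the left side tends to $\pm L$. Hence $a_1^2=a_2^2=B_p$ and $B_p-4\sqrt{B_p}\le|L|$, which gives $B_p=O(1+|L|)$.

For $f=\frac12\big(p+\tilde p/(C_1\varepsilon)\big)$, the linear term gives $B_f\ge|L|/(2C_1\varepsilon)$. As $0\le f\le p$, Lemma~\ref{lem:compare} yields $|L|\le C\varepsilon(1+|L|)$. Thus $L=O(\varepsilon)$ and $\sigma^+(v)\le(1+O(\varepsilon))\sigma^-(v)$. This proves \eqref{eq:goal} for $\theta\le\theta_0$, with $\theta_0>0$ absolute.

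\paragraph{Part 2: a bound for all $\theta$.}
We now prove $\sigma^+(v)\le(2\rho)^{C}\sigma^-(v)$. Since $\log(2\rho)\le\theta+\log2$, this gives \eqref{eq:goal} for $\theta\ge\theta_0$. In this part, $x\lesssim y$ means $x\le(2\rho)^Cy$ with $C$ absolute.

\emph{Step 1: local approximants.} Let $z\ne z'$ be points of $[0,1]$ and $\delta=|z-z'|/(2\rho)$. If $\nu\big((\delta^2-(u-z)^2)v\big)>0$, then $(\bar u-z)^2+s^2<\delta^2$. By the Cauchy--Schwarz inequality, $|\bar u-z|+\varepsilon s<\rho\delta=|z-z'|/2$. If this held at $z$ for $\nu_1$ and at $z'$ for a matching $\nu_2$, it would contradict \eqref{eq:key}. Lemma~\ref{lem:separate} therefore gives $h$ of degree at most $2m$ with
\begin{equation}\label{eq:local}
  \big(\delta^2-(u-z)^2\big)v\ \le\ h\ \le\ t\big((u-z')^2-\delta^2\big)v .
\end{equation}
Evaluating at $z'$ gives $t\le4\rho^2$, so $|h|\le4\rho^2v$ on $[0,1]$.

\emph{Step 2: a global approximant of higher degree.} Let $k=\lceil5\rho^2\rceil\lesssim1$ and $d=2k-1$. For $0\le i\le d$, let $h_i$ satisfy \eqref{eq:local} with $z=i/d$ and $|z-z'|=1/2$, so that $\delta^2=1/(16\rho^2)$. Put
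\[
  p=\sum_{i=0}^d\binom di u^i(1-u)^{d-i}\,h_i .
\]
The binomial weights sum to one, and the average of $(u-i/d)^2$ under them is at most $1/(4d)\le1/(32\rho^2)$. Hence
\begin{equation}\label{eq:global}
  \frac{v}{32\rho^2}\le p\le4\rho^2v,\qquad\deg p\le2m+2k-1 .
\end{equation}
Rescale $v$ so that $\sigma^-(p)=1$. It remains to show that $\sigma^+(p)\lesssim1$.

\emph{Step 3: $B_p\lesssim1$.} By Markov's inequality, $H_p\ge B_p/2$ on some interval $J\subset[0,1]$ of length $1/(16k^2)$. Take $h$ from \eqref{eq:local}, with $z,z'$ the endpoints of $J$. Then $\delta\gtrsim1$. Let $J_+,J_-\subset J$ be the intervals of length $\delta/2$ adjacent to $z$ and $z'$. By \eqref{eq:local} and \eqref{eq:global},
\[
  h\gtrsim p\ \text{ on }J_+,\qquad h\le0\ \text{ on }J_-,\qquad|h|\le\Lambda p\ \text{ on }[0,1],\quad\text{where }\Lambda=128\rho^4 .
\]
The polynomials $f_\pm=\frac12(p\pm h/\Lambda)$ lie between $0$ and $p$. So $B_{f_\pm}\lesssim B_p+1$ by Lemma~\ref{lem:compare}.

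Expand $F_h/\Lambda=F_{f_+}-F_{f_-}$ using \eqref{eq:rep}. Each cross term, such as $ua_1c_1$, is a polynomial plus a fraction. The residues of that fraction are those of $c_1$ multiplied by values of $ua_1$ on $[0,1]$, so its norm is at most $\sqrt{B_{f_\pm}}$. The four terms $uc_1^2$ and $(1-u)c_2^2$ vanish at infinity. Since $\deg h\le2m$, the function $F_h$ is bounded at infinity, so all the polynomial parts add up to a constant. Therefore
\begin{equation}\label{eq:flat}
  F_h/\Lambda=\text{constant}+\tilde c+\sum_\pm\pm\big(u\,c_{1,\pm}^2+(1-u)\,c_{2,\pm}^2\big),
  \qquad\|\tilde c\|\lesssim\sqrt{B_p+1},\quad\|c_{i,\pm}\|\le1 .
\end{equation}
Consider seven fractions: the five in \eqref{eq:flat} and the two attached to $p$. By \eqref{eq:boole}, each of them satisfies $|c|\le64\|c\|/\delta$ outside a set of measure at most $\delta/16$. As $7\delta/16<\delta/2$, there are points $u_\pm\in J_\pm$, distinct from the nodes, at which all seven bounds hold. Then
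\[
  F_p(u_+)\lesssim F_h(u_+)\le F_h(u_+)-F_h(u_-)\lesssim\sqrt{B_p+1}.
\]
By \eqref{eq:triangle}, $B_p\le2H_p(u_+)\lesssim F_p(u_+)+1$. Thus $B_p\lesssim\sqrt{B_p+1}$, and so $B_p\lesssim1$.

\emph{Step 4: conclusion.} Let $\Gamma$ be the curve of complex points at distance $k^{-2}$ from $[0,1]$. Its length is at most $2+2\pi$. By the residue theorem,
\[
  |\sigma^+(p)-\sigma^-(p)|=\frac1{2\pi}\Big|\oint_\Gamma\frac{p}{UV}\,du\Big| .
\]
The integrand equals $F_p\,V/U$ in the first case and $F_p\,U/(u(1-u)V)$ in the second.

On $\Gamma$, we have $|V/U|\le k^2$ and $|U/V|\le2+k^2$ by \eqref{eq:partial} and \eqref{eq:beta}. Also $|u|,|1-u|\ge k^{-2}$ and $|c_i|\le k^2$. The polynomials $ua_1^2$ and $(1-u)a_2^2$ have degree at most $2k$ and are bounded by $B_p$ on $[0,1]$. Taylor's formula and Markov's inequality bound them by $e^8B_p$ on $\Gamma$. So $|a_i|\lesssim1$ and $|F_p|\lesssim1$ on $\Gamma$. Hence $\sigma^+(p)\lesssim1$, and \eqref{eq:global} gives $\sigma^+(v)\lesssim\sigma^-(v)$. \qed

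\subsection{Proof of Proposition \ref{prop:spikes}}\label{app:spikes}

Put $D=e^E$. The choice $q=\lambda$ gives $E_\ell\le E$, and continuity of $q$ at an exceptional point gives $E_\ell\ge E$.

Let $\lambda_1$ be the exceptional point of $w_1$. Put $S=R^TR$, $e=(p_i(\lambda_1))_{i=0}^n$ and $\tau=\mu(\{\lambda_1\})$. Then $R^TWR=S+(D-1)\tau ee^T$. Since $\tau ee^T\preceq S$, we have $0\le\tau\le\tau_*=1/(e^TS^{-1}e)$. The rule minimizes the known form $S+(\sqrt D-1)\tau_*ee^T$. In suitable coordinates, the true form is $\operatorname{diag}(t,1,\dots,1)$ with $1\le t\le D$, and the known one is $\operatorname{diag}(\sqrt D,1,\dots,1)$. Their relative condition number is at most $\sqrt D$, so the Kantorovich inequality gives ratio at most $\cosh(E/4)$.

For $w_2$, the function $v$ equals a continuous function $v_0$, except that it is multiplied by $D$ at two interior points $u_1,u_2$. Take
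\[
  \nu_1=\frac{\delta_{u_1}}{v_0(u_1)}+\frac{\delta_{u_2+\eta}}{v_0(u_2)},\qquad
  \nu_2=\frac{\delta_{u_1+\eta}}{v_0(u_1)}+\frac{\delta_{u_2}}{v_0(u_2)}.
\]
Their moments differ by $O(\eta)$. By Lagrange interpolation, we can make them match to order $2m$ by adding masses $O(\eta)$ at $2m+1$ fixed points. As $\eta\to0$, the measures $v\nu_j$ tend to $D\delta_{u_1}+\delta_{u_2}$ and $\delta_{u_1}+D\delta_{u_2}$. Then \eqref{eq:key} gives $\varepsilon\ge(D-1)/(2\sqrt D)=\sinh(E/2)$. Proposition~\ref{prop:upper} gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{thm:zero}}\label{app:zero}

Suppose that a randomized rule with no extra call has ratio at most $\rho$. Here $m=1$. For $x<y<z$ let
\[
  K=\frac{(z-y)v(x)+(y-x)v(z)}{z-x}.
\]
For an alternating pair on these points, $\sigma^+(v)/\sigma^-(v)$ is $K/v(y)$ or its inverse. By Lemma~\ref{lem:sandwich}, it suffices to bound both by $(10\rho)^4$.

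Take $u_1<u_2<u_3<u_4$, with gaps $d_i=u_{i+1}-u_i$ and total length $S=u_4-u_1$. The alternating pair on these points matches to order two. Let $b_i$ be its mass at $u_i$ multiplied by $v(u_i)$. Then
\[
  \frac{b_3}{b_1}=\frac{v(u_3)}{v(u_1)}\,\frac{d_1S}{d_2d_3},\qquad
  \frac{b_4}{b_2}=\frac{v(u_4)}{v(u_2)}\,\frac{d_1d_2}{Sd_3}.
\]
Lemma~\ref{lem:pair} gives one number $a$ with ratio at most $\rho$ on both measures. Comparing $a$ with $u_i$ yields
\begin{equation}\label{eq:four}
  |a-u_i|\le\rho\,|u_i-u_j|\sqrt{b_j/b_i}\qquad\text{whenever }|i-j|=2 .
\end{equation}

\emph{Bound on $K/v(y)$.} Put $\Delta=z-y$, $u_2=y$, $u_4=z$, $d_2=\Delta/(8\rho)$ and $d_1=\min(y-x,d_2)$. Apply \eqref{eq:four} with the index $i\in\{1,3\}$ that has the larger $b_i$. This gives $a\le u_3+\rho(d_1+d_2)\le y+\Delta/2$. Then \eqref{eq:four} with $i=4$ gives $b_4/b_2\le4\rho^2$. Since $Sd_3=(\Delta+d_1)(\Delta-d_2)\le\Delta^2$,
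\[
  \frac{v(z)}{v(y)}\le\frac{4\rho^2\Delta^2}{d_1d_2}=32\rho^3\frac{\Delta}{d_1}\le256\rho^4\,\frac{z-x}{y-x}.
\]
Adding the reflected inequality for $v(x)$ gives $K\le512\rho^4v(y)$.

\emph{Bound on $v(y)/K$.} After a reflection and an affine change of variable, $x=0$, $y=1$ and $z\ge2$. Rescale $v$ so that $v(1)=\Lambda$ and $K=1/\Lambda$. We must show $\Lambda^2\le(10\rho)^4$, so we may assume $\Lambda\ge8$. With $\phi(u)=v(u)/u$, we have $v(0)\le2/\Lambda$ and $\phi(z)\le1/\Lambda$.

Starting from $t_0=z$, set $t_{i+1}=t_i(1-\phi(t_i))$, and stop as soon as $\phi(t_{i+1})\ge\phi(t_i)/2$. Until then $\phi(t_i)\le2^{-i}/8$, so all these points are at least $3z/4\ge3/2$. The process stops because $\phi$ is bounded away from zero on $[3/2,z]$.

Let $u_1=0$ and $u_2=1$, and let $u_3<u_4$ be the last two points. With $\eta=\phi(u_4)\le1/8$, we have $d_3=\eta u_4$, $v(u_4)=\eta u_4$ and $v(u_3)\ge\eta u_3/2$. Hence
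\[
  \frac{b_3}{b_1}=\frac{v(u_3)}{v(0)\,d_2\,\eta}\ge\frac\Lambda4,\qquad
  \frac{b_4}{b_2}=\frac{d_2}{\Lambda u_4}\le\frac1\Lambda .
\]
By \eqref{eq:four} with $i=3$ and $i=2$,
\[
  d_2\le|a-u_3|+|a-u_2|\le\frac{\rho\,(2u_3+u_4)}{\sqrt\Lambda}\le\frac{10\rho\,d_2}{\sqrt\Lambda},
\]
because $u_4\le\frac87u_3$ and $u_3\le3d_2$. Thus $\Lambda^2\le(10\rho)^4$. \qed

\subsection{Proof of Proposition \ref{prop:noncomm}}\label{app:noncomm}

Normalize $\|b\|_2=1$ and put $\mathcal H=\spn(Ab,\dots,A^nb)$. The quantity to be maximized is the sine of the $W$-angle between $b$ and $\mathcal H$. Let $h$ be the unit vector along the Euclidean projection of $b$ on $\mathcal H$, and put $e=b+h$ and $f=b-h$.

The Chebyshev bound says that the sine of the Euclidean angle is at most $2\xi^n/(1+\xi^{2n})$. Equivalently, $\|f\|_2\le\xi^n\|e\|_2$. If $t<1$, then $\|f\|_W\le t\|e\|_W$, and the cosine of the $W$-angle between $b$ and $h$ is
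\[
  \frac{\|e\|_W^2-\|f\|_W^2}{\|e+f\|_W\|e-f\|_W}\ge\frac{\|e\|_W^2-\|f\|_W^2}{\|e\|_W^2+\|f\|_W^2}\ge\frac{1-t^2}{1+t^2}.
\]
This gives the upper bound, which is trivial when $t=1$.

For equality, let $A$ be diagonal with the $n+1$ extreme points of the degree-$n$ Chebyshev polynomial of $[\kappa,1]$. Take $b_i^2$ proportional to $|L_i(0)|$, where $L_i$ is the Lagrange basis on these points. By the Cauchy--Schwarz inequality, the Euclidean sine is $1/\sum_i|L_i(0)|=2\xi^n/(1+\xi^{2n})$. So $\|f\|_2=\xi^n\|e\|_2$. Let
\[
  W=I+(t^2\xi^{-2n}-1)\,ff^T/\|f\|_2^2,
\]
whose condition number is at most $\chi$. Then $e$ and $f$ are $W$-orthogonal and $\|f\|_W=t\|e\|_W$. Moreover, $\mathcal H\cap h^\perp$ is $W$-orthogonal to both $b$ and $h$. So the $W$-angle between $b$ and $\mathcal H$ has cosine exactly $(1-t^2)/(1+t^2)$. \qed

\section{Elements of Approximation Theory}\label{app:facts}

\textbf{Kantorovich inequality} \cite{horn}. If the spectrum of $M\succ0$ lies in $[1,D]$, then $(x^TMx)(x^TM^{-1}x)\le\cosh^2(\frac12\log D)\|x\|_2^4$. Given $0\prec S\preceq T\preceq DS$, take $M=S^{-1/2}TS^{-1/2}$ and $x=S^{-1/2}\one$. It follows that the minimizer of $\|\gamma\|_S$ on $\{\one^T\gamma=1\}$ minimizes $\|\gamma\|_T$ within a factor $\cosh(\frac12\log D)$.

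\textbf{Markov--Luk\'acs theorem} \cite[Theorem 1.21.1]{szego}. A polynomial of degree at most $2j+1$ that is nonnegative on $[0,1]$ equals $uf_1^2+(1-u)f_2^2$ for real polynomials $f_i$ of degree at most $j$.

\textbf{Markov and Remez inequalities} \cite{borwein}. Let $f$ be a real polynomial of degree at most $d$. Then $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$. If $|f|\le1$ on $[0,1]$ outside a set of measure at most $\eta<1$, then $|f|\le\big((1+\sqrt\eta)/(1-\sqrt\eta)\big)^d$ on $[0,1]$.

\textbf{Boole's identity} \cite{loomis}. If $c(u)=\sum_i\tau_i/(u-x_i)$ with real $x_i$ and all $\tau_i>0$, then for $t>0$ each of the sets $\{c>t\}$ and $\{c<-t\}$ has Lebesgue measure $\sum_i\tau_i/t$.

\textbf{Bernstein's theorem} \cite[Chapter 8]{trefethen}. Let $e_j$ be the uniform distance from $f$ to the polynomials of degree at most $j$ on an interval. Then $\limsup e_j^{1/j}=1/\varrho$, where $\varrho$ is the parameter of the largest Bernstein ellipse inside which $f$ is analytic, and $\varrho=1$ if there is none.

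\end{document}
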